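# Approximation of decision regions by Gaussian RBF networks with unbounded output weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When output weights diverge, Gaussian units can merge into derivatives of a Gaussian. We show that this saves hidden units. For a bounded region in $\mathbb R^d$, $d\ge2$, with $C^2$ boundary, $\varepsilon^{-d-o(1)}$ spherical Gaussians of a common width approximate its characteristic function within $\varepsilon$ in $L^2$. Earlier theorems give the exponent $2d-2$.

For $C^\infty$ boundaries we also prove lower bounds. The exponent $d$ is optimal for a common width. It is optimal for arbitrary widths if $d$ is even and, at some boundary point, no principal curvature has multiplicity above $d/2$. Gaussian networks with polynomially bounded weights, and one-hidden-layer perceptron networks, need at least $\varepsilon^{-(2d-2)+o(1)}$ units.

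## 1 Introduction

Perceptron networks and radial-basis-function (RBF) networks are both universal approximators, so the choice between them depends on how many hidden units each needs for the function at hand. Kůrková [9] approached this comparison through the closure of the set of Gaussian networks with $k$ hidden units. She observed that if the weights may diverge, the closure acquires derivatives of a Gaussian with respect to its centroid and width. We ask what these limit functions are worth. Can they lower the order of the number of units needed for an ordinary classification task?

Consider the characteristic function $1_\Omega$ of a region in $\mathbb R^d$ with smooth boundary. An $L^2$ error $\varepsilon$ corresponds to locating the boundary within about $\varepsilon^2$. If each unit responds to a small ball, one expects to pave the boundary with $\varepsilon^{-(2d-2)}$ units. This is the count for wavelets, and $2d-2$ is the best exponent we know of in the literature for spherical Gaussians. It follows from theorems of Kyriazis and Petrushev [10] and of Hangelbroek and Ron [5].

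Better rates have been obtained in the plane by admitting elongated Gaussians [3]. For Gaussians of bounded amplitude and eccentricity in $\mathbb R^3$, the paving picture is used to derive a lower bound in [7, Appendix E.4]. Closest in spirit to our work is [4], where limits of spherical Gaussians, equal to a Hermite function in one variable times a Gaussian in the others, disprove a Bernstein inequality of wavelet type.

We show that merging units lower the exponent from $2d-2$ to $d$: from 4 to 3 in three dimensions, and by nearly half in high dimensions. All units have the same width, and they merge at finitely many points that do not depend on $\varepsilon$. They do so along real analytic arcs whose complex continuations have space-filling boundary values.

We prove that the exponent $d$ is exact for a common width. It is also exact for arbitrary widths in even dimension, under a curvature condition that cannot be dropped. For arbitrary widths in odd dimension, a gap of one in the exponent remains.

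Section 2 introduces the notation and the limit functions, and section 3 states the upper and lower bounds. In section 4 we show that for $d\ge3$ neither moderate weights nor perceptrons attain this rate. The proofs are in the Appendix.

## 2 Networks with bounded and with unbounded weights

Throughout, $d\ge2$, $I=[0,1]$ and $\gamma(t)=e^{-t^2}$. As in [9], $\mathcal F_d(\gamma,k)$ is the set of functions
$$\sum_{i=1}^k w_i\,\gamma(\|x-c_i\|/b_i),\qquad w_i\in\mathbb R,\quad c_i\in\mathbb R^d,\quad b_i>0 .$$
We write $\mathcal F^=_d(\gamma,k)$ for the subset with $b_1=\dots=b_k$.

A *$C^m$ region* is a nonempty open set $\Omega$ with $\overline\Omega\subset(0,1)^d$ which, near each boundary point, is the subgraph of a $C^m$ function in suitable orthonormal coordinates. Its outer unit normal is $\nu$.

Let $k_\Omega(\varepsilon)$ be the least $k$ such that some $f\in\mathcal F_d(\gamma,k)$ satisfies $\|f-1_\Omega\|_{L^2(I^d)}\le\varepsilon$. Define $k^=_\Omega(\varepsilon)$ in the same way with a common width, and $k_\Omega(\varepsilon,B)$ with arbitrary widths and all $|w_i|\le B$. The positive constants $C,c$ never depend on $\varepsilon$, $B$ or the network, and $\varepsilon$ is always sufficiently small.

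Theorem 9 of [5] gives the $L^2$ error $O(k^{-s/d})$ for functions with $s$ derivatives in $L^\tau$, in the Triebel–Lizorkin sense, where $1/\tau=1/2+s/d$. It applies to $1_\Omega$ when $s<1/\tau$, and yields $k_\Omega(\varepsilon)\le\varepsilon^{-(2d-2)-o(1)}$.

The description of the closure in [9] lists only unmixed derivatives. The closure also contains mixed ones, which we need, so we do not rely on that description. For a smooth curve $\phi:(-1,1)\to\mathbb R^d$ and $b>0$, put
$$E(z)(x)=\exp\big((2\phi(z)\cdot x-\|x\|^2)/b^2\big).$$
Let $V(\phi,b,N,D)$ be the real span of the functions $x^\mu E^{(j)}(0)(x)$ with $0\le j<N$ and $\mu\in\{0,\dots,D\}^d$. Each of its elements is a polynomial times $\gamma(\|x-\phi(0)\|/b)$.

**Lemma 2.1** *Every element of $V(\phi,b,N,D)$ is a limit in $L^2(\mathbb R^d)$ of networks with $N(D+1)^d$ units of width $b$.*

Indeed, $e^{v\cdot x}E(z)(x)$ is a multiple of one unit of width $b$, and it depends smoothly on $(z,v)$ as an element of $L^2$. The spanning functions are its derivatives $\partial_z^j\partial_v^\mu$ at the origin. All of them are limits, as $h\to0$, of difference quotients on the same grid $h\{0,\dots,N-1\}\times h\{0,\dots,D\}^d$.

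## 3 Numbers of Gaussian units needed for regions with smooth boundary

Our main theorem allows a Lipschitz factor, so it also covers piecewise smooth functions.

**Theorem 3.1** *Let $\Omega$ be a $C^2$ region, let $u:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, and let $\eta>0$. There are points $c_1,\dots,c_J\in\mathbb R^d$ with the following property. For every small $\varepsilon$ there are $b>0$ and polynomials $p_j$ such that*
$$f(x)=\sum_{j=1}^Jp_j(x)\,\gamma(\|x-c_j\|/b)$$
*satisfies $\|f-u1_\Omega\|_{L^2(\mathbb R^d)}<\varepsilon$ and lies in the $L^2(\mathbb R^d)$-closure of $\mathcal F^=_d(\gamma,k)$ with $k\le C\varepsilon^{-d-\eta}$. In particular,*
$$k_\Omega(\varepsilon)\le k_\Omega^=(\varepsilon)\le C\varepsilon^{-d-\eta}.$$

The proof uses Gaussian wave packets, as in [2]. For $\zeta=c+i\xi\in\mathbb C^d$, put
$$A_\zeta(x)=\exp\big((-\|x-c\|^2+2i\,\xi\cdot x)/b^2\big).$$
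Up to logarithms, $b^{-d}$ packets represent $1_\Omega$ within $b$. The packets at the boundary oscillate rapidly, however, and each one alone would cost many real units. The next two lemmas let the packets share their units.

A *real $\alpha$-disc* is a continuous map $\phi$ from the closed unit disc to $\mathbb C^d$ that is holomorphic inside, real on $(-1,1)$, and Hölder continuous with exponent $\alpha$ on the unit circle $\mathbb T$.

**Lemma 3.2** *Let $\phi$ be a real $\alpha$-disc with $0<\alpha<1/2$. For small $b$, put $L=\log(1/b)$ and*
$$V=V\big(\phi,b,\lceil L^4b^{-1/\alpha}\rceil,\lceil50L^2\rceil\big).$$
*If $\operatorname{dist}(\zeta,\phi(\mathbb T))\le bL$, then $A_\zeta$ is within $e^{-L^2}$ of $V+iV$ in $L^2(\mathbb R^d)$.*

**Lemma 3.3** *Let $\Omega$ be a $C^2$ region and $0<\alpha<1/d$. There are $\rho>0$ and real $\alpha$-discs $\phi_1,\dots,\phi_J$ such that the curves $\phi_j(\mathbb T)$ together cover*
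$$\overline\Omega\ \cup\ \{s+i\tau\nu(s):\ s\in\partial\Omega,\ |\tau|\le\rho\}.$$

Lemma 3.3 combines two classical devices: lacunary power series whose boundary values are Peano curves, due to Salem and Zygmund [12], and Bishop's equation for attaching a disc to a submanifold [1].

The following lower bounds place no restriction on weights or centroids.

**Theorem 3.4** *Let $\Omega$ be a $C^\infty$ region.*

*(i) $k^=_\Omega(\varepsilon)\ge c\,\varepsilon^{-d}$.*

*(ii) Let $r$ be an integer with $1\le r\le d/2$. If at some boundary point every principal curvature has multiplicity at most $d-r$, then $k_\Omega(\varepsilon)\ge c\,\varepsilon^{-2r}$.*

**Corollary 3.5** *For every $C^\infty$ region, $k^=_\Omega(\varepsilon)=\varepsilon^{-d+o(1)}$. If $d$ is even and at some boundary point no principal curvature has multiplicity above $d/2$, then also $k_\Omega(\varepsilon)=\varepsilon^{-d+o(1)}$.*

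For odd $d$, with multiplicities at most $(d+1)/2$ at some point, we obtain only $c\,\varepsilon^{-(d-1)}\le k_\Omega(\varepsilon)\le\varepsilon^{-d-o(1)}$. We have not closed this gap.

The curvature condition is needed, and part (ii) is sharp for every $r$.

**Proposition 3.6** *Let $1\le r\le d/2$. If a $C^2$ region $\Omega$ is invariant under all isometries that fix pointwise a given affine subspace of dimension $r-1$, then $k_\Omega(\varepsilon)\le C\varepsilon^{-2r}$.*

For example, take an ellipsoid with $d-r+1$ equal axes and no other coincidences among its axes. At the end of one of the equal axes, the largest multiplicity of a principal curvature is $d-r$. So its $k_\Omega(\varepsilon)$ has exact order $\varepsilon^{-2r}$.

## 4 Comparison with bounded weights and with perceptrons

The saving in Theorem 3.1 is due to the divergence of the weights.

**Theorem 4.1** *For every $C^\infty$ region and every $B\ge1$,*
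$$k_\Omega(\varepsilon,B)\ge c\,\varepsilon^{-(2d-2)}\big(\log(B/\varepsilon)\big)^{-(d-2)}.$$

So the paving picture gives a valid lower bound, up to logarithms, as long as $B$ is polynomial in $1/\varepsilon$. For $0<\eta<d-2$, a network that reaches error $\varepsilon$ with $C\varepsilon^{-d-\eta}$ units must have a weight of size at least $\exp(c\,\varepsilon^{-1+\eta/(d-2)})$. Theorem 3.1 therefore describes expressive power and does not give a stable numerical method.

Perceptrons cannot make the same saving. The exponent below is familiar from approximation by ridge functions [8, 11]. We include a proof because the comparison needs it for each individual region.

**Theorem 4.2** *Let $\Omega$ be a $C^\infty$ region. If $\sum_{i=1}^k\sigma_i(v_i\cdot x)$ is within $\varepsilon$ of $1_\Omega$ in $L^2(I^d)$, where the $\sigma_i$ are arbitrary locally bounded measurable functions, then $k\ge c\,\varepsilon^{-(2d-2)}$.*

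Thus for $d\ge3$, Gaussian networks need fewer units than one-hidden-layer perceptron networks, by a power of $\varepsilon$, on *every* $C^\infty$ region. In the terminology of [9], with errors measured in $L^2$, a mapping that relates the Gaussian rate to the perceptron rate for even one such $1_\Omega$ must grow at least like $k^{2-2/d-o(1)}$.

## 5 Appendix

Functions on $\mathbb T$ are written as $2\pi$-periodic functions of $\theta$. The norm $\|\cdot\|_\alpha$ is the supremum norm plus the Hölder seminorm.

### Proof of Lemma 3.2

Put $\Gamma=\operatorname{Re}\phi$. Let $Q$ be holomorphic in the open disc, with real part equal to the Poisson integral of $\|\Gamma\|^2|_{\mathbb T}$. Set $G(z)=e^{-Q(z)/b^2}E(z)$, where $z$ is now complex. Then
$$|G(z)(x)|=\exp\big(-(\|x-\Gamma(z)\|^2+\operatorname{var}(z))/b^2\big),\tag{1}$$
where $\operatorname{var}(z)=\operatorname{Re}Q(z)-\|\Gamma(z)\|^2\ge0$ is the variance of $\Gamma|_{\mathbb T}$ under the Poisson measure at $z$.

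Choose $\theta$ with $\|\zeta-\phi(e^{i\theta})\|\le bL$. Put $\delta=b^{1/\alpha}$ and $z=(1-\delta)e^{i\theta}$. The Poisson kernel at $z$ is at most $C\delta/(\delta^2+t^2)$ at angular distance $t$ from $\theta$. Since $2\alpha<1$, the Poisson mean of $\|\phi-\phi(e^{i\theta})\|^2$ is at most $C\delta^{2\alpha}=Cb^2$. Hence $\operatorname{var}(z)\le Cb^2$, and $\zeta=\phi(z)+b\beta$ with $\|\beta\|\le2L$.

With $X=(x-\Gamma(z))/b$, we have
$$A_\zeta=\kappa\,e^{2\beta\cdot X}G(z),\qquad|\kappa|=e^{\operatorname{var}(z)/b^2-\|\operatorname{Re}\beta\|^2}\le C,$$
where $\kappa$ does not depend on $x$.

Let $D=\lceil50L^2\rceil$ and $p(x)=\sum_{m\le D}(2\beta\cdot X)^m/m!$. The remainder of the exponential series at $t$ is at most $2^{-D}e^{2|t|}$. Therefore
$$|A_\zeta-\kappa\,pG(z)|\le C\,2^{-D}e^{8L\|X\|-\|X\|^2}\le Ce^{-2L^2}e^{-\|X\|^2/2}.\tag{2}$$

Now keep $p$ fixed. We have $|p(x)|\le(CL(1+\|x\|)/b)^D$, and $\Gamma$ is bounded. So (1) gives $\|pG(w)\|_{L^2}\le e^{CL^3}$ for all $|w|<1$. The map $w\mapsto pG(w)$ is holomorphic with values in $L^2$, and by Cauchy's estimates its Taylor coefficients at $0$ obey the same bound.

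The first $N=\lceil L^4/\delta\rceil$ of these coefficients lie in $V+iV$, because $G$ is a scalar holomorphic multiple of $E$. At $w=z$, the rest of the series has norm at most
$$e^{CL^3}(1-\delta)^N/\delta\le e^{CL^3-L^4}/\delta .$$
Together with (2), this proves the lemma for small $b$. ∎

### A Peano curve that is stable under perturbation

**Lemma 5.1** *Let $0<\alpha<1/d$. Let $\omega_1,\dots,\omega_d$ be real $2\pi$-periodic Lipschitz functions with $\omega_l([-1,1])\supset[-1,1]$. For a sufficiently large integer $q$, put*
$$W_l(\theta)=\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ d)}q^{-j\alpha}\omega_l(q^j\theta),$$
$$\Theta=\{\theta:\ q^j\theta\in[-2,2]+2\pi\mathbb Z\ \text{ for all }j\ge1\}.$$
*Then for every $F:\mathbb T\to\mathbb R^d$ with $\|F\|_\alpha\le1/q$ there is $\theta\in\Theta$ with $W(\theta)=F(\theta)$.*

*Proof.* For $j\equiv l$, let
$$R_j(\theta)=F_l(\theta)-\sum_{1\le i<j,\ i\equiv l}q^{-i\alpha}\omega_l(q^i\theta).$$
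Starting from $\theta_0=0$, we choose $\theta_j$ so that
$$|\theta_j-\theta_{j-1}|\le\pi q^{-j},\qquad q^j\theta_j\in[-1,1]+2\pi\mathbb Z,\qquad q^{-j\alpha}\omega_l(q^j\theta_j)=R_j(\theta_{j-1}).$$
This is possible whenever $|R_j(\theta_{j-1})|\le q^{-j\alpha}$. For $j\le d$ that inequality holds because $1/q\le q^{-d\alpha}$.

Suppose the points up to $\theta'=\theta_{j+d-1}$ have been chosen. Then $|\theta'-\theta_{j-1}|\le2\pi q^{-j}$ and $|\theta'-\theta_j|\le2\pi q^{-j-1}$. Moreover,
$$R_{j+d}(\theta')=\big[R_j(\theta')-R_j(\theta_{j-1})\big]-q^{-j\alpha}\big[\omega_l(q^j\theta')-\omega_l(q^j\theta_j)\big].$$
The second term is at most $Cq^{-j\alpha-1}$ in absolute value. Since $d(1-\alpha)>1$, the first is at most
$$q^{-1}(2\pi q^{-j})^\alpha+C\sum_{n\ge1}q^{(j-nd)(1-\alpha)}q^{-j}\le Cq^{-j\alpha-1}.$$
Here $C$ does not depend on $q$ or $j$. As $d\alpha<1$, for large $q$ we get $|R_{j+d}(\theta')|\le q^{-(j+d)\alpha}$, and the construction continues.

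The limit $\theta$ of the $\theta_j$ satisfies $|q^j\theta-q^j\theta_j|\le2\pi/q\le1$, so $\theta\in\Theta$. Along $j\equiv l$, the $R_j$ converge uniformly to $F_l-W_l$, while $R_j(\theta_{j-1})\to0$. Hence $W(\theta)=F(\theta)$. ∎

### Proof of Lemma 3.3

Let $H$ be the conjugation operator on $\mathbb T$, so that $v+iHv$ extends holomorphically to the disc. It interchanges even and odd functions and has norm 1 on $L^2$. By Privalov's theorem it is bounded on $C^\alpha$ [13, Chapter III]. A holomorphic function whose boundary values have even real part and odd imaginary part is real on $(-1,1)$.

*Two model discs.* Take nonzero smooth real functions $v_1$ (odd) and $v_2$ (even) that vanish on $[-2,2]$. Put
$$\psi_1=-Hv_1+iv_1,\qquad\psi_2=v_2+iHv_2 .$$
Both extend holomorphically and are real on $(-1,1)$. On the arc $|\theta|\le2$, the function $\psi_1$ is real and $\psi_2$ is imaginary. Neither is constant on the arc $|\theta|\le1$, for it would then be constant everywhere. After a real affine change of $\psi_1$ and a real scaling of $\psi_2$, the functions $\operatorname{Re}\psi_1$ and $\operatorname{Im}\psi_2$ satisfy the hypothesis of Lemma 5.1.

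Consider the map with coordinates $\sum_{j\ge1,\,j\equiv l}q^{-j\alpha}\psi_1(z^{q^j})$. It is a real $\alpha$-disc by the usual estimate for Weierstrass series: for an increment $t$, split the sum where $q^j\approx1/|t|$. On $\Theta$ it equals $W$. Lemma 5.1 with constant $F$ shows that its boundary curve covers a ball in $\mathbb R^d$ centered at $0$. A real multiple of it therefore covers $\overline\Omega$.

Next use $\psi_2$ in place of $\psi_1$ in the last coordinate, and call the resulting disc $\phi^0$. Write $\phi^0=(\phi^0_*,\phi^0_d)$, where $*$ denotes the first $d-1$ coordinates. The corresponding map in Lemma 5.1 is $W=(\operatorname{Re}\phi^0_*,\operatorname{Im}\phi^0_d)$. Here $W_*$ is even and $W_d$ is odd, and $\phi^0=(W_*,iW_d)$ on $\Theta$.

*Attaching the disc.* Rigid motions of $\mathbb R^d$ preserve real $\alpha$-discs. So near a given boundary point we may write $\partial\Omega$ as $\{(y,g(y))\}$, with $g(0)=0$ and $\nabla g(0)=0$. For small $h>0$ we solve the equation
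$$(y,\tau)=hW+\mathcal N(y,\tau),\qquad\mathcal N(y,\tau)=\big(H[\tau\nabla g(y)],\,H[g(y)]\big),$$
for functions $y:\mathbb T\to\mathbb R^{d-1}$ and $\tau:\mathbb T\to\mathbb R$.

Consider the pairs with $y$ even, $\tau$ odd and $\|(y,\tau)\|_\alpha\le h(\|W\|_\alpha+1)$. They form a complete metric space for the $L^2$ distance. The map $(y,\tau)\mapsto(\tau\nabla g(y),g(y))$ vanishes at $0$ and has Lipschitz constant $O(h)$ on a ball of radius $O(h)$. So on this space $\mathcal N$ preserves the parities, satisfies $\|\mathcal N\|_\alpha\le Ch^2$, and is $Ch$-Lipschitz in $L^2$. The contraction principle gives a solution for small $h$.

With $v=\tau\nabla g(y)$, define
$$\phi_*=h\phi^0_*+Hv-iv,\qquad\phi_d=h\phi^0_d+g(y)+iH[g(y)].$$
This is a real $\alpha$-disc, and on $\Theta$ it equals
$$(y,g(y))+i\tau(-\nabla g(y),1).$$

Let $a\in\mathbb R^d$ with $\|a\|\le h/(2q)$. For small $h$, the function $F=(a-\mathcal N(y,\tau))/h$ satisfies $\|F\|_\alpha\le1/q$. By Lemma 5.1, $(y,\tau)$ takes the value $a$ somewhere on $\Theta$. Thus $\phi(\mathbb T)$ contains $s+it\nu(s)$ for all $s$ in a neighborhood of the given boundary point and all small real $t$. Compactness of $\partial\Omega$ finishes the proof. ∎

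### Proof of Theorem 3.1

Let $1/\alpha=d+\eta/2$, and take $\rho$ and $\phi_1,\dots,\phi_J$ from Lemma 3.3. Let $b$ be small and $L=\log(1/b)$.

Let $\sigma$ be the Fourier partial sum of order $n=\lfloor2\rho/b^2\rfloor$ of the $2\pi$-periodic function equal to $1$ on $(-\pi,0)$ and to $0$ on $(0,\pi)$. We use three classical properties:

- $|\sigma|\le C$;
- the absolute values of its coefficients sum to at most $CL$;
- $|\sigma(t)-1_{\{t<0\}}|\le Cb^2/|t|$ for $0<|t|\le1$.

If $\operatorname{dist}(c,\partial\Omega)\le bL$, let $s$ be the boundary point nearest to $c$, and put $S_c(x)=\sigma(\nu(s)\cdot(x-s))$. Otherwise let $S_c$ be the constant $1_\Omega(c)$. With $\gamma_b(x)=\pi^{-d/2}b^{-d}\gamma(\|x\|/b)$, which has integral 1, define
$$f_b(x)=\int\gamma_b(x-c)\,u(c)\,S_c(x)\,dc .$$

*The function $f_b$ is close to $u1_\Omega$.* We have
$$|f_b(x)-u(x)1_\Omega(x)|\le Cb\,1_\Omega(x)+C\int\gamma_b(x-c)\,|S_c(x)-1_\Omega(x)|\,dc .$$
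Since $S_c=0$ for $c$ outside $I^d$, the part of the integral with $\|x-c\|>bL$ has $L^2$ norm at most $Ce^{-L^2/2}$, by Young's inequality.

Suppose $\|x-c\|\le bL$. The integrand vanishes unless $c$ is within $bL$ of the boundary, and then $\|x-s\|\le2bL$. In that case the signed distance $\Delta(x)$ to $\partial\Omega$, taken negative inside, differs from $\nu(s)\cdot(x-s)$ by $O(b^2L^2)$. So this part of the integral is at most $C\min(1,b^2L^2/|\Delta(x)|)$, and it vanishes when $|\Delta(x)|>2bL$. Integrating its square gives
$$\|f_b-u1_\Omega\|_{L^2(\mathbb R^d)}\le CbL .$$

*The function $f_b$ is close to a limit of networks.* Expanding $\sigma$ writes $f_b$ as an integral of packets $A_\zeta$ against a complex measure of total variation at most $Cb^{-d}L$. Each $\zeta$ that occurs is either a point of $\Omega$ or of the form $c+i(mb^2/2)\nu(s)$ with $|m|\le n$ and $\|c-s\|\le bL$. So each is within $bL$ of some $\phi_j(\mathbb T)$.

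Let $V_j$ be the space given by Lemma 3.2 for $\phi_j$. Since $f_b$ is real, its distance from $V_1+\dots+V_J$ is at most $Cb^{-d}Le^{-L^2}\le b$. By Lemma 2.1, every element of this sum has the required form, with $c_j=\phi_j(0)$, and is a limit of networks with at most $Cb^{-1/\alpha}L^{2d+4}$ units of width $b$. Take $b=\varepsilon/\log^2(1/\varepsilon)$. ∎

### Tools for the lower bounds

We use two known facts. First, let $K$ and $R$ be square-integrable kernels, with $R$ of rank at most $k$. Schmidt's approximation theorem gives
$$\|K-R\|_{L^2}^2\ge\|K\|_{L^2}^2-k\|K\|_{\rm op}^2 .\tag{3}$$

Second, we use Hörmander's theorem [6]. Let $\Phi(x,y)$ be smooth and real near a product of compact boxes in $\mathbb R^r\times\mathbb R^r$, with $\det\partial_x\partial_y\Phi\ne0$ there. Then the kernel $e^{i\lambda\Phi}$ on this product satisfies
$$\|e^{i\lambda\Phi}\|_{\rm op}\le C\lambda^{-r/2}\qquad(\lambda\ge1).\tag{4}$$
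The constant is uniform when $\Phi$ depends smoothly on a parameter in a compact set.

We now convert a jump into an oscillating kernel. Suppose that on a box $[-3\ell,3\ell]\times Y$ the region is $\{x_1<g(y)\}$, where $g$ is smooth and $|g|\le\ell$. Suppose also that $f$ is within $\varepsilon$ of $1_\Omega$ in $L^2$ of the box. Put $\lambda=c_0\varepsilon^{-2}$, where $c_0\in(0,1)$ is a small constant chosen below.

For an integer $M$ with $1\le M\le\ell\lambda/6$, let $\varrho$ be the $M$-fold convolution of the uniform density on $[-\ell/M,\ell/M]$. Then $|\hat\varrho(\xi)|\le(M/(\ell|\xi|))^M$. The cutoff $\chi=1_{[-2\ell,2\ell]}*\varrho$ takes values in $[0,1]$, equals $1$ on $[-\ell,\ell]$, and vanishes outside $[-3\ell,3\ell]$. For $t\in[1,2]$ define
$$\mathcal Tf(t,y)=-i\lambda t\int\chi(x_1)f(x_1,y)e^{-i\lambda tx_1}\,dx_1 .$$
Integration by parts gives
$$|\mathcal T1_\Omega-e^{-i\lambda tg}|=|\hat\varrho(\lambda t)|\le1/(\ell\lambda).$$
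Plancherel's theorem gives $\|\mathcal T(f-1_\Omega)\|^2_{L^2}\le8\pi\lambda\varepsilon^2$. Hence, for small $\varepsilon$,
$$\|\mathcal Tf-e^{-i\lambda tg}\|^2_{L^2([1,2]\times Y)}\le36c_0 .\tag{5}$$
We take $M=1$ except in the proof of Theorem 4.1.

Finally we fix coordinates. Put the origin at a boundary point and choose a unit tangent vector $a$. Let the axes of $x_1$ and $x_2$ have directions $(a+\nu)/\sqrt2$ and $(a-\nu)/\sqrt2$. The remaining coordinates $z\in\mathbb R^{d-2}$ are tangential, and are absent if $d=2$.

Locally $\Omega=\{x_1<g(x_2,z)\}$, with $\partial_{x_2}g(0)=1$ and $\nabla_zg(0)=0$. The Hessian $\nabla_z^2g(0)$ is a nonzero multiple of the second fundamental form restricted to the $z$-directions. We take $Y$ to be a sufficiently small cube centered at $0$.

### Proof of Theorem 3.4

*(ii)* At the given point, order the principal curvatures as $\kappa_1\le\dots\le\kappa_{d-1}$, with orthonormal principal directions $a_j$. For $1\le j<r$, put $j'=j+d-r$. The hypothesis gives $\kappa_j\ne\kappa_{j'}$, and $j'>r$.

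Take $a=a_r$ and write $z=(z',z'',z''')$. Here $z'$ lies along the vectors $(a_j+a_{j'})/\sqrt2$, and $z''$ along the vectors $(a_j-a_{j'})/\sqrt2$. Then $\partial_{z'}\partial_{z''}g(0)$ is diagonal and nonsingular.

The mixed Hessian of $tg$, with rows $(t,z')$ and columns $(x_2,z'')$, is block triangular at the origin. Its diagonal blocks are $1$ and $t\,\partial_{z'}\partial_{z''}g(0)$. So it is nonsingular on $[1,2]\times Y$, and (4) applies for each fixed $z'''$.

A spherical Gaussian is a product of functions of the individual coordinates. So for $f\in\mathcal F_d(\gamma,k)$ and fixed $z'''$, the kernel $\mathcal Tf$ has rank at most $k$. Apply (3), integrate over $z'''$, and use (5):
$$36c_0\ge|Y|-Ck\lambda^{-r}.$$
With $c_0\le|Y|/72$, we get $k\ge c\lambda^r$.

*(i)* Use a boundary point farthest from some fixed point, so that the second fundamental form is definite. Let $b$ be the common width and $\beta=\min(b,1)$. Substitute $z=v+v'$, where $v$ and $v'$ range over the cube of half the side length. With rows $(t,v)$ and columns $(x_2,v')$, consider the kernels
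$$K=e^{-i\lambda tg(x_2,v+v')}e^{-\|v-v'\|^2/b^2},\qquad R=\mathcal Tf(t,x_2,v+v')\,e^{-\|v-v'\|^2/b^2}.$$
The identity
$$\|v+v'-c\|^2+\|v-v'\|^2=2\|v-c/2\|^2+2\|v'-c/2\|^2$$
shows that $R$ has rank at most $k$.

Changing variables to $v\pm v'$ and using (5), we obtain
$$\|K\|_{L^2}^2\ge c\beta^{d-2},\qquad\|K-R\|_{L^2}^2\le Cc_0\beta^{d-2},$$
with constants independent of $b$ and $c_0$. Choose $c_0$ so small that $\|K-R\|_{L^2}^2\le\frac12\|K\|_{L^2}^2$.

We bound $\|K\|_{\rm op}$ in two ways.

1. For fixed $v,v'$, apply (4) in the variables $(t,x_2)$. Schur's test in $(v,v')$ then gives $\|K\|_{\rm op}\le C\lambda^{-1/2}\beta^{d-2}$.
2. The factor $e^{-\|v-v'\|^2/b^2}$ is an average of products $e^{i\omega\cdot v}e^{-i\omega\cdot v'}$ under a probability measure, so it does not increase the operator norm. The mixed Hessian of $tg(x_2,v+v')$ at the origin is block triangular, with diagonal blocks $1$ and $t\nabla_z^2g(0)$. So (4) gives $\|K\|_{\rm op}\le C\lambda^{-(d-1)/2}$.

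Multiplying the two bounds gives $\|K\|_{\rm op}^2\le C\beta^{d-2}\lambda^{-d/2}$. Now (3) yields $k\ge c\lambda^{d/2}$, whatever the value of $b$. ∎

### Proof of Proposition 3.6

The $L^2$ modulus of continuity of $1_\Omega$ is $O(t^{1/2})$. By Jackson's theorem, on any fixed ball $1_\Omega$ is within $Cn^{-1/2}$ in $L^2$ of a polynomial of degree at most $n$.

Take coordinates in which the fixed subspace is that of $x'=(x_1,\dots,x_{r-1})$, and a ball centered at $0$ containing the cube. The best polynomial is unique, hence invariant. It is therefore a polynomial in $x'$ and $\|x\|^2$, of degree at most $n$ in each of these $r$ variables.

Such a polynomial is a combination of derivatives of $e^{v\cdot x'-a\|x\|^2}$ at $(v,a)=0$. It is a uniform limit on the cube of difference quotients on the grid $h\{1,\dots,n+1\}^r$. Since $a>0$ on this grid, these are networks with $(n+1)^r$ units. Take $n$ of order $\varepsilon^{-2}$. ∎

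### Proof of Theorem 4.1

Use the coordinates above at any boundary point, with $c_0\le|Y|/98$. We may assume $k\le\lambda^{d-1}$, since otherwise the claim holds. Put $M=\lceil\log(B\lambda^{d+1})\rceil$, so that $M\le C\log(B/\varepsilon)$. It suffices to prove
$$k\ge c\lambda^{d-1}M^{-(d-2)}.$$
If $M>\ell\lambda/6$, this follows from Theorem 3.4(ii) with $r=1$. Otherwise use this $M$ in the definition of $\mathcal T$.

Let $\gamma_i$ be the $i$-th unit without its weight, and let $z_i$ be the $z$-component of its centroid. We claim that
$$|\mathcal T\gamma_i|\le C\lambda e^{-M}\qquad\text{whenever }\|z-z_i\|>4M/\lambda .$$
If $b_i<4\sqrt M/\lambda$, then $\gamma_i\le e^{-M}$ at such points, and the claim follows.

If $b_i\ge4\sqrt M/\lambda$, write the $x_1$-factor of $\gamma_i$ as an average of unimodular multiples of $e^{i\omega x_1}$, with $\omega$ normal of mean 0 and variance $2/b_i^2$. The event $\omega>\lambda/2$ has probability at most $e^{-\lambda^2b_i^2/16}\le e^{-M}$. For $\omega\le\lambda/2$, we have $|\hat\chi(\lambda t-\omega)|\le4\ell\,3^{-M}$. This proves the claim.

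For each $z$, delete from $\mathcal Tf$ the units with $\|z-z_i\|>4M/\lambda$. This changes $\mathcal Tf$ by at most $CkB\lambda e^{-M}\le C/\lambda$, so (5) still holds with $49c_0$ on the right.

The remaining kernel in $(t,x_2)$ has rank at most
$$N(z)=\#\{i:\|z-z_i\|\le4M/\lambda\},$$
and $\int N(z)\,dz\le Ck(M/\lambda)^{d-2}$. Apply (3) and (4) with $r=1$ for each $z$, and integrate:
$$49c_0\ge|Y|-C\lambda^{-1}k(M/\lambda)^{d-2}.$$
This is the required bound. ∎

### Proof of Theorem 4.2

Take a ball inside $I^d$ centered at a boundary point where the second fundamental form is definite, and put the origin there. Let $\Pi$ be the orthogonal projection in $L^2$ of this ball onto polynomials of degree at most $n=\lceil\varepsilon^{-2}\rceil$.

As in [11], $\Pi$ maps a function of $v\cdot x$ to a polynomial in $v\cdot x$. Indeed, averaging over the sections $v\cdot x=\mathrm{const}$ is an orthogonal projection that preserves polynomials of degree at most $n$, so it commutes with $\Pi$.

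Let $P$ be the image of the given network under $\Pi$. By Jackson's theorem, $P$ is within $C\varepsilon$ of $1_\Omega$ on the ball. Since $P$ is a sum of $k$ ridge polynomials of degree at most $n$, the kernel $P(x+y)$ has rank at most $k(n+1)$.

Write $\Omega$ locally as $\{x_1<g_0(x')\}$, with $\nabla g_0(0)=0$. On a small box in $\mathbb R^{2d}$, the function $P(x+y)$ is within $C\varepsilon$ of the characteristic function of
$$\{x_1<g_0(x'+y')-y_1\}.$$
Apply (5) to this set, with $C\varepsilon$ in place of $\varepsilon$. The transform $\mathcal T$ acts only on $x_1$, so it does not increase the rank.

The mixed Hessian of $t\,(g_0(x'+y')-y_1)$, with rows $(t,x')$ and columns $(y_1,y')$, equals $\operatorname{diag}(-1,t\nabla^2g_0(0))$ at the origin and is nonsingular. For small $c_0$, (3) and (4) give $k(n+1)\ge c\lambda^d\ge c\,\varepsilon^{-2d}$. Hence $k\ge c\,\varepsilon^{-(2d-2)}$. ∎
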